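# ONE POLICY AND A SMALL TABLE SUFFICE FOR CONVEX CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) under convex constraints on $m$ measurements can be reduced to a sequence of unconstrained RL problems. The C2RL reduction reaches error $\epsilon$ after $O(1/\epsilon)$ calls to an RL oracle and keeps $m+1$ separately trained policies. A mixture may need that many components, but we show that they need not be stored separately. Our reduction returns a mixture of at most $m+1$ deterministic policies that all coincide with one oracle output outside at most $m$ states. It holds at most two policies during learning. It makes $O(m\log\Gamma)$ oracle calls, where $\Gamma$ is polynomial in $m$, $1/\epsilon$, the horizon and the number of actions, and does not depend on the number of states. The method appends one random coordinate to the measurement vector, and the analysis rests on an isolation theorem for constrained Markov decision processes. We also prove that $m$ exceptional states are necessary, and that the saving is impossible with linear combinations of the original measurements alone.

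## 1 Introduction

Requirements on safety, budget or diversity can be expressed by asking that a vector of $m$ long-term measurements lie in a convex set. A reduction solves this problem by repeatedly calling an ordinary RL algorithm, the *RL oracle*, on scalar rewards. The oracle may return deterministic policies, whereas feasibility may require randomization, so the reduction outputs a mixture of the policies it has found.

Each component of the mixture is a full table or network. The C2RL paper (Anonymous; see also Cai et al., 2021) limits their number. Its main theorem gives error $16Q^2/(t+2)$ after $t$ calls while keeping $m+1$ policies, where $Q$ bounds the measurements. That paper also shows that a mixture can require $m+1$ components.

This lower bound counts the components but does not say how much they must differ. We give a reduction whose components differ in at most $m$ states, however large the state space is. Its output is one policy and a small table. The reduction never enumerates the states and never reads transition probabilities or occupancy measures. Its error decreases geometrically in the budget of oracle calls.

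**Table 1:** Cost of an $\epsilon$-approximate solution.

| Method | Calls to the RL solver | Solver may return deterministic policies | Output |
|---|---|---|---|
| Miryoosefi et al. (2019) | $O(1/\epsilon)$ | ✓ | $O(1/\epsilon)$ policies |
| C2RL | $O(1/\epsilon)$ | ✓ | $m+1$ policies |
| Gladin et al. (2022), linear constraints | logarithmic in $1/\epsilon$ | ✗ | one softmax policy |
| This paper | $O(m\log\Gamma)$ | ✓ | **one policy and a table on $m$ states** |

## 2 Related Work

Game-theoretic reductions (Le et al., 2019; Miryoosefi et al., 2019) average all oracle outputs, and C2RL prunes them with Wolfe's method. These methods use only rewards that are linear in the measurements. Theorem 4.6 shows that every such method needs $m+1$ stored policies, even when a large table is allowed.

Other methods obtain a single stochastic policy by requiring a particular solver (Tessler et al., 2018; Lu et al., 2026). Among them, Gladin et al. (2022) combine an entropy-regularized solver with cutting planes in the dual. Our logarithmic dependence on $1/\epsilon$ also comes from cutting planes, and that idea is not new.

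The *existence* of solutions with at most $m$ randomizations is classical (Ross, 1989; Altman, 1999). Feinberg & Rothblum (2012) split such solutions into $m+1$ neighboring deterministic policies. These constructions work with the occupancy measures of a known model. Our contribution is to find an approximate solution of this form through a black-box oracle, with a number of calls independent of the number of states.

We borrow several ideas.

- A randomly perturbed objective leaves at most $m$ ties in allocation problems and separable programs (Devanur & Hayes, 2009; Agrawal et al., 2014; Udell & Boyd, 2016).
- The threshold argument in Appendix B follows the isolation lemma of Mulmuley et al. (1987). The usual union bound over coordinates would depend on the number of states, and the new step avoids it.
- Restart distributions appear in Kakade & Langford (2002), and growing sets of restart states in Yin et al. (2022).
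- Cotter et al. (2019) use hashing to make stochastic classifiers deterministic.

## 3 Preliminaries

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$ with $|\mathcal A|\ge2$, initial distribution $\beta$, and expected measurements $c(s,a)\in\mathbb R^m$. Each $P(\cdot|s,a)$ is a sub-probability distribution whose missing mass ends the episode. From every state and under every policy, the expected number of steps is at most $H$. A discount $\gamma$ is covered by multiplying $P$ by $\gamma$, which gives $H=1/(1-\gamma)$. A finite horizon is covered by including the time in the state.

Let $\Pi$ be the set of deterministic stationary policies. Write $c(\pi)$ for the expected total measurement from $\beta$. A mixed policy $\mu$ draws one $\pi\in\Pi$ per episode, so $c(\mu)=\sum_\pi\mu(\pi)c(\pi)$.

Let $Q$ bound the Euclidean norm of the expected total measurement of every policy *from every state*. For instance, $Q=H\max\|c(s,a)\|$ is valid. Coupling two policies until their actions first differ gives

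$$\|c(\pi)-c(\pi')\|\le 2Q\,\Pr[\text{an episode of }\pi\text{ visits a state with }\pi(s)\ne\pi'(s)].\tag{1}$$

The target is a known closed convex set $\Omega$. As in the C2RL paper, we assume that $c(\mu^*)\in\Omega$ for some $\mu^*$, so the approximation error is

$$\mathtt{err}(\mu)=\tfrac12\min_{\omega\in\Omega}\|c(\mu)-\omega\|^2 .$$

We may intersect $\Omega$ with the ball of radius $Q$, since this preserves feasibility and cannot decrease the error. Let $h(\lambda)=\max_{\omega\in\Omega}\lambda^T\omega$, and let $\omega(\lambda)$ be a maximizer.

## 4 Approach, Algorithm and Analysis

We first perturb the problem so that optimal behavior is nearly unique. We then describe the cutting-plane routine and the main algorithm, and finally state the guarantees.

### 4.1 Reduce C2RL to a Problem with Few Ties

Append a scalar measurement $g(s,a)$. Its values are independent Laplace variables with density $e^{-|x|/\zeta}/(2\zeta)$. Write $g(\pi)$ for its expected total from $\beta$.

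For the reward $g-\lambda^Tc$, let $V_\lambda^\pi(\xi)$ be the value of $\pi$ from a start distribution $\xi$. Let $V_\lambda$ and $q_\lambda$ be the optimal value and action-value functions, and put $\mathrm{gap}_\lambda(s,a)=V_\lambda(s)-q_\lambda(s,a)\ge0$. We use the standard facts that $V_\lambda$ is the unique solution of the Bellman equation and that

$$V_\lambda(\xi)-V^\pi_\lambda(\xi)=\mathbb E_{\pi,\xi}\sum_t\mathrm{gap}_\lambda(s_t,a_t).\tag{2}$$

For $\delta>0$, define the convex functions

$$\Phi(\lambda)=V_\lambda(\beta)+h(\lambda),\qquad F(\lambda)=\Phi(\lambda)+\tfrac\delta2\|\lambda\|^2,$$

and let $\lambda^*$ be the unique minimizer of $F$. Given $\nu>0$, call action $a$ *admissible* at $s$ if $\mathrm{gap}_{\lambda^*}(s,a)\le\nu$. Let $\mathcal A_\nu(s)$ be the set of admissible actions.

We say that $g$ is **$(k,\nu,\eta)$-isolating** if some set $R\subseteq\mathcal S$ has the following properties.

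- **(I1)** $\sum_{s\notin R}(|\mathcal A_\nu(s)|-1)\le k$.
- **(I2)** Under every policy started from $\beta$, the probability of entering $R$ with all earlier actions admissible is at most $\eta$.

Thus near-optimal policies have only $k$ alternatives to choose from, except in states that they rarely reach.

### 4.2 Search by Cutting Planes

Both phases of the algorithm use the center-of-gravity method, which we denote by $\mathtt{CG}(\theta)$. It starts from the unit ball $B_1\subset\mathbb R^m$ and runs for $\lceil3m\log(1/\theta)\rceil$ steps. At step $t$ it proposes the centroid $u_t$ of $B_t$, receives a vector $G_t$, and sets

$$B_{t+1}=\{u\in B_t:G_t^T(u-u_t)\le0\}.$$

If $0<\theta<1$ and $\|G_t\|\le M$ for all $t$, then (Appendix A)

$$\text{for every }\|v\|\le1\text{ there is a }t\text{ with }G_t^T(u_t-v)\le2\theta M.\tag{3}$$

We count oracle calls, episodes and memory. We do not count arithmetic in $\mathbb R^m$.

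### 4.3 Our Main Algorithm

**RL Oracle.** The call $\mathtt{RL\_Oracle}(\lambda,\xi)$ returns any $\pi\in\Pi$ with $V_\lambda^\pi(\xi)\ge V_\lambda(\xi)-\alpha$. As in C2RL, it also returns the exact measurements of $\pi$ from $\beta$, here $c(\pi)$ and $g(\pi)$. The distributions $\xi$ that we use require only restarting at states already observed. Corollary 4.2.1 removes restarts for an exact oracle.

**Table.** We keep a *base policy* $b$ and a table of *listed* state–action pairs. A state is listed if it occurs in a listed pair. For each component $\pi_i$, the table records one listed action at every listed state. At all other states, $\pi_i$ follows $b$.

The *size* of the table is the number of listed pairs minus the number of listed states. Every listed state will have at least two listed actions. A table of size at most $k$ therefore has at most $k$ states and $2k$ pairs.

The *starts* of the table are $\beta$, each listed state, and $P(\cdot|s,a)$ for each listed pair. There are at most $3k+1$ starts, and $\xi$ denotes their uniform mixture.

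**Parameters.** For $0<\epsilon\le Q^2$ and a failure probability $p\in(0,1)$, set $k=m$ and

$$\delta=\frac{\sqrt\epsilon}4,\quad T=\Big\lceil3m\log\frac{4Q}\delta\Big\rceil,\quad\rho=\frac\delta{2QT},\quad n=\Big\lceil\frac1\rho\log\frac{8T^2}p\Big\rceil,\quad\eta=\frac p{32T^2n},$$

$$\zeta=\frac{p\delta}{32H^2|\mathcal A|},\qquad\nu=\frac{p\eta\zeta}{4(m+1)|\mathcal A|H^2},\qquad r=\frac{\eta\nu}{16HQ},$$

$$r_0=\frac{r\delta}{3Q},\qquad\theta=\frac{\delta r_0^2}{24Q},\qquad\alpha_0=\frac{\delta r_0^2}{4(3k+1)}.$$

**Algorithm 1: Constrained RL with one base policy**

*Phase 1: locate the multiplier.*

1. Run $\mathtt{CG}(\theta)$. At each proposal $\lambda$, obtain $\pi\leftarrow\mathtt{RL\_Oracle}(\lambda,\beta)$ and answer with $\omega(\lambda)-c(\pi)+\delta\lambda$. Record the value $g(\pi)-\lambda^Tc(\pi)+h(\lambda)+\frac\delta2\|\lambda\|^2$, and discard $\pi$.
2. Let $\hat\lambda$ be the proposal with the smallest recorded value.

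*Phase 2: build the mixture.* Start with an empty table, and abort if its size ever exceeds $k$.

3. **Major cycle.** Run $\mathtt{CG}(\delta/(4Q))$. At the proposal $u_t$, for $t=1,\dots,T$, put $\lambda_t=\hat\lambda+ru_t$ and perform steps 4–6.
4. **Minor cycle.** Obtain $\pi\leftarrow\mathtt{RL\_Oracle}(\lambda_t,\xi)$. For each $i<t$, run $n$ fresh episodes of $\pi_i$ from $\beta$. Watch for an unlisted state $s$ with $\pi(s)\ne b(s)$.
5. If such a state appears, take the first one found. List $(s,b(s))$ and $(s,\pi(s))$, and record the action $b(s)$ at $s$ for every $\pi_i$. Discard $\pi$ and return to step 4.
6. Otherwise *accept* $\pi$. List $(s,\pi(s))$ for each listed state $s$, and record these actions for a new component $\pi_t$. Replace $b$ by $\pi$. Put $x_t=c(\pi)$ and answer with $G_t=\omega(\lambda_t)-x_t$.
7. Write the minimum-norm point of $\mathrm{conv}\{G_1,\dots,G_T\}$ as a convex combination $\sum_tw_tG_t$ with at most $m+1$ nonzero weights, using Carathéodory's theorem. Return $\mu=\sum_tw_t\pi_t$.

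Replacing the base in step 6 changes the earlier components. The test in step 4 ensures that their measurements change very little.

### 4.4 Convergence and Sparsity

We first show that the random coordinate is isolating. A large MDP can have many nearly tied states, so the proof bounds the probability of reaching them instead of counting them.

**Theorem 4.1 (Isolation Independent of the State Space).** *For all $\nu,\eta>0$, the probability that $g$ is not $(m,\nu,\eta)$-isolating is at most*

$$\frac{(m+1)|\mathcal A|H^2\nu}{\zeta\eta}.$$

The proof is in Appendix B.

**Time Complexity.** Put $\Gamma=mH|\mathcal A|Q/(p\sqrt\epsilon)$.

**Theorem 4.2 (Convergence with One Stored Policy).** *Suppose the oracle has accuracy $\alpha\le\alpha_0$, where $\alpha_0\ge Q\,\Gamma^{-O(1)}$. Algorithm 1 makes $O(m\log\Gamma)$ oracle calls and holds at most two oracle outputs at any time. It runs $O(T^3Q\epsilon^{-1/2}\log(T/p))$ test episodes. With probability at least $1-p$, it returns a mixed policy $\mu$ such that:*

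1. *$\mathtt{err}(\mu)\le\epsilon$;*
2. *$\mu$ has at most $m+1$ deterministic components;*
3. *all components equal one oracle output outside a common set of at most $m$ states.*

In terms of a budget of $t$ calls, the error bound is $(mH|\mathcal A|Q/p)^2e^{-c_0t/m}$ for an absolute constant $c_0>0$, once this quantity is at most $Q^2$.

The proof is in Appendix C and uses two lemmas. The first says that queries in a tiny ball around $\hat\lambda$ suffice to reach the target. The second says that the policies returned there can share a base.

**Lemma 4.3.** *With probability at least $1-p/4$,*

$$\max_{\pi\in\Pi}|g(\pi)|\le\delta/4.\tag{4}$$

*For any $g$ satisfying (4), we have $\|\lambda^*\|\le1$ and $\|\hat\lambda-\lambda^*\|\le r_0$, and every completed major cycle has $G_t^Tu_t\ge-3\delta$.*

**Lemma 4.4.** *Let $k\le2m$, and fix a $(k,\nu,\eta)$-isolating $g$ satisfying (4). With probability at least $1-p/2$, the algorithm does not abort and its final components satisfy $\|c(\pi_t)-x_t\|\le\delta$ for all $t$.*

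**Convergence with the C2RL Oracle.** The oracle of the C2RL paper is exact, but it is optimal only from $\beta$. This is enough.

**Corollary 4.2.1.** *Theorem 4.2 holds without restarts for an oracle that is exactly optimal from $\beta$. For this, learning takes place in the MDP in which each chosen action is replaced by a uniform one with probability $\delta/(8QH)$, and $\Omega$ is enlarged by $\delta/4$. The error guarantee is for the original MDP and target.*

When no state is likely to be visited, the table can be discarded.

**Corollary 4.2.2.** *Suppose every policy visits each state with probability at most $\kappa$. On the success event of Theorem 4.2, the deterministic policy $b$ has its measurement within distance $\sqrt{2\epsilon}+2mQ\kappa$ of $\Omega$.*

**Memory Complexity.** The output does not need $g$. During learning, however, Theorem 4.2 uses one independent random number per state–action pair. For finite horizons, a short seed can replace these numbers.

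Let $w(s)$ be the largest probability with which any policy visits $s$, and let $C$ be a known upper bound on $\sum_sw(s)$. This is a form of the coverability coefficient of Xie et al. (2023).

**Theorem 4.5 (Short Seed).** *Suppose the states form $H$ layers and every transition goes to a later layer. Then $g$ can be generated from $O(mH\log(|\mathcal S|C\Gamma))$ stored bits so that Theorem 4.2 holds with $2m$ exceptional states and with $C\Gamma$ in place of $\Gamma$. One may always take $C=\min\{|\mathcal S|,H|\mathcal A|^H\}$.*

The proof is in Appendix D. Finally, Appendix E shows that both the table and the change of reward are needed.

**Theorem 4.6 (Memory Lower Bounds).** *For every $m$ there are feasible problems with $Q=H=1$ that have the following properties.*

*(a) In one problem, every mixture whose components agree outside fewer than $m$ states has error at least $1/(8m^2)$.*

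*(b) For every $M$, there is a problem with $M$ states and an exact oracle for the rewards $-\lambda^Tc$ such that the following holds. Fix any $m$ outputs of this oracle. Any policy that plays only their recommended actions outside a set of at most $M/(4m)$ states has error at least $1/(32m^2)$.*

## 5 Conclusion

One additional random measurement lets a black-box reduction replace $m+1$ stored policies by one policy and a table on $m$ states. This number of states is optimal. The number of oracle calls is logarithmic in $1/\epsilon$ and independent of the number of states.

The result has limitations. It is probabilistic, and it requires $\epsilon$ and bounds on $Q$ and $H$ as inputs. Its call bound improves on that of C2RL when $Q^2/\epsilon$ exceeds a constant multiple of $m\log\Gamma$, whereas the saving in policies holds at every accuracy. Like the C2RL paper, we measure memory by the number of policies. We have not studied whether the perturbed reward calls for a larger network in practice.

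## A More on Cutting Planes and Restarts

### A.1 Proof of (3)

The claim is immediate if some $G_t=0$. Otherwise we use Grünbaum's theorem: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

Since $(1-1/e)^3<1/e$, the final body has volume less than $\theta^m\mathrm{vol}(B_1)$. Hence some point $y\in(1-\theta)v+\theta B_1$ is removed at some step $t$. For that step,

$$G_t^T(u_t-v)<G_t^T(y-v)\le2\theta M.\qquad\square$$

### A.2 A Restart Inequality

**Lemma A.1.** *Fix $\pi\in\Pi$, a set $Z$ of state–action pairs and a set $X$ of states. Let $\varphi(\xi)$ be the probability that $\pi$, started from $\xi$, ever visits $X$. Under any policy started from $\beta$, consider the event that the episode enters $X$ and each earlier step either follows $\pi$ or uses a pair in $Z$. This event has probability at most*

$$\varphi(\beta)+H\max_{z\in Z}\varphi(P(\cdot|z)),$$

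*where an empty maximum is zero.*

*Proof.* Following $\pi$ all the way into $X$ has probability at most $\varphi(\beta)$. In the remaining case, there is a last step before entry that uses some $z\in Z$, and the episode then follows $\pi$ into $X$. Given any history ending with $z$, such a continuation has probability at most $\varphi(P(\cdot|z))$. Sum over the steps of the episode, whose expected number is at most $H$. $\square$

## B Proof of Theorem 4.1

Gaps are taken at $\lambda^*$ unless stated otherwise. Fix an order on $\mathcal A$. Let $\pi^\circ$ choose the first zero-gap action at every state, and let $Z$ be the set of all other zero-gap pairs. Put

$$R=\{s:\ 0<\mathrm{gap}(s,a)\le\nu\text{ for some }a\}.$$

**Step 1: $|Z|\le m$ almost surely.** Fix $\pi\in\Pi$ and $m+1$ distinct pairs $(s,a)$ with $a\ne\pi(s)$. Condition on the values of $g$ at the pairs used by $\pi$. The advantage

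$$g(s,a)-\lambda^Tc(s,a)+V^\pi_\lambda(P(\cdot|s,a))-V^\pi_\lambda(s)$$

is then $g(s,a)$ plus a fixed affine function of $\lambda\in\mathbb R^m$. All $m+1$ advantages can vanish at a common $\lambda$ only if the $m+1$ values $g(s,a)$ lie in a fixed affine subspace of dimension at most $m$. This has probability zero.

There are finitely many choices of the policy and the pairs, so almost surely this happens for none of them. The advantages of $\pi^\circ$ at $\lambda^*$ are the negated gaps. Hence $|Z|\le m$. Outside $R$, every admissible action has zero gap, so (I1) holds.

**Step 2: a weight that controls (I2).** Define

$$W(s)=\Pr_{\pi^\circ,\beta}[\text{visit }s]+\sum_{z\in Z}\Pr_{\pi^\circ,P(\cdot|z)}[\text{visit }s].$$

By Step 1, $\sum_sW(s)\le(m+1)H$ almost surely. Before the first entry into $R$, every admissible step follows $\pi^\circ$ or uses a pair in $Z$. By Lemma A.1, the probability in (I2) is therefore at most $H\sum_{s\in R}W(s)$, for all policies at once.

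**Step 3: deleting one pair.** Fix $z=(s,a)$ and consider the MDP in which $a$ is unavailable at $s$. Define $V^-_\lambda$, $F^-$, its minimizer $\lambda^-$ and the weight $W^-$ for this MDP in the same way. Put

$$\tau=V^-_{\lambda^-}(s)+(\lambda^-)^Tc(z)-V^-_{\lambda^-}(P(\cdot|z)).$$

None of these objects depends on $g(z)$. We claim that $\mathrm{gap}(z)>0$ if and only if $g(z)<\tau$, and that in this case

$$\mathrm{gap}(z)=\tau-g(z),\qquad W=W^-.\tag{5}$$

Suppose $g(z)<\tau$. Then $V^-_{\lambda^-}$ also solves the Bellman equation of the full MDP at $\lambda^-$, so $F(\lambda^-)=F^-(\lambda^-)$. Since $F\ge F^-$ everywhere, it follows that $\lambda^*=\lambda^-$. The two MDPs then have the same optimal values and the same zero-gap pairs. This gives (5) and $\mathrm{gap}(z)>0$.

Conversely, suppose $\mathrm{gap}(z)>0$. By continuity, $\mathrm{gap}_\lambda(z)>0$ for all $\lambda$ near $\lambda^*$. For these $\lambda$ we have $V_\lambda=V_\lambda^-$, and so $F(\lambda)=F^-(\lambda)$. Thus $\lambda^*$ is a local minimizer of the strongly convex function $F^-$, which forces $\lambda^*=\lambda^-$. Therefore $\tau-g(z)=\mathrm{gap}(z)>0$. This proves the claim.

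**Step 4: summing over pairs.** The Laplace density is everywhere at most $1/\zeta$ times its distribution function. Hence, for every real $\tau$,

$$\Pr[\tau-\nu\le g(z)<\tau]\le(\nu/\zeta)\Pr[g(z)<\tau].$$

Condition on all values of $g$ except $g(z)$ and use (5) twice:

$$\begin{aligned}\mathbb E\big[W(s)\mathbf 1\{0<\mathrm{gap}(z)\le\nu\}\big]&=\mathbb E\big[W^-(s)\mathbf 1\{\tau-\nu\le g(z)<\tau\}\big]\\&\le\frac\nu\zeta\,\mathbb E\big[W^-(s)\mathbf 1\{g(z)<\tau\}\big]\le\frac\nu\zeta\,\mathbb E\,W(s).\end{aligned}$$

Summing over all pairs gives $\mathbb E\sum_{s\in R}W(s)\le(\nu/\zeta)|\mathcal A|(m+1)H$. Markov's inequality and Step 2 complete the proof. $\square$

## C Proof of Theorem 4.2

We derive the theorem from Lemmas 4.3 and 4.4, and then prove the lemmas and the corollaries.

*Proof of Theorem 4.2.* Each execution of step 5 increases the size of the table. Hence Phase 2 has at most $T+k\le2T$ minor cycles. It tests a component at most $2T^2$ times and runs at most $2T^2n$ episodes.

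The quantities $1/\theta$ and $Q/\alpha_0$ are bounded by fixed powers of $\Gamma$. The two phases therefore make $O(m\log\Gamma)$ calls in total. The only oracle outputs held are $b$ and $\pi$.

By Theorem 4.1 and the choice of $\nu$, the function $g$ is $(m,\nu,\eta)$-isolating except with probability $p/4$. So the conclusions of both lemmas hold with probability at least $1-p$. On this event, claims 2 and 3 hold by construction.

For claim 1, apply (3) to Phase 2, where $\|G_t\|\le2Q$. Together with Lemma 4.3, it shows that for every unit vector $v$ there is a $t$ with

$$G_t^Tv\ge G_t^Tu_t-\delta\ge-4\delta.$$

Let $\bar G=\sum_tw_tG_t$ be the minimum-norm point. If $\bar G\neq0$, then $v=-\bar G/\|\bar G\|$ satisfies $G_t^Tv\le-\|\bar G\|$ for all $t$. Hence $\|\bar G\|\le4\delta$.

The point $\bar\omega=\sum_tw_t\omega(\lambda_t)$ lies in $\Omega$, and Lemma 4.4 gives

$$\|c(\mu)-\bar\omega\|\le\|\bar G\|+\sum_tw_t\|c(\pi_t)-x_t\|\le5\delta.\tag{6}$$

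Thus $\mathtt{err}(\mu)\le25\epsilon/32$. $\square$

*Proof of Lemma 4.3.* **Size of the perturbation.** Number the steps from $j=0$. Let $d_j(z)$ be the probability that the uniformly random policy uses the pair $z$ at step $j$. Under any policy, this probability is at most $|\mathcal A|^{j+1}d_j(z)$. With $y_j=\zeta(j+1)\log(2|\mathcal A|)$, we get

$$|g(\pi)|\le\sum_jy_j\Pr_\pi[\text{step }j\text{ occurs}]+\sum_j|\mathcal A|^{j+1}\sum_zd_j(z)\,(|g(z)|-y_j)_+ .$$

The first sum is at most $\zeta H^2\log(2|\mathcal A|)$, because

$$\sum_j(j+1)\Pr[\text{step }j]=\sum_i\sum_{j\ge i}\Pr[\text{step }j]\le H\sum_i\Pr[\text{step }i]\le H^2 .$$

The second sum does not depend on $\pi$. Since $\mathbb E(|g(z)|-y)_+=\zeta e^{-y/\zeta}$, its expectation is at most $\sum_j\zeta2^{-j-1}=\zeta$. Hence $\mathbb E\max_\pi|g(\pi)|\le2\zeta H^2|\mathcal A|=p\delta/16$, and Markov's inequality gives (4) with probability at least $1-p/4$.

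**Phase 1.** Assume (4). Feasibility gives

$$\Phi(\lambda)\ge g(\mu^*)-\lambda^Tc(\mu^*)+h(\lambda)\ge-\delta/4$$

for every $\lambda$. Also $F(\lambda^*)\le F(0)\le\delta/4$. Hence $\|\lambda^*\|\le1$.

At a proposal $\lambda$, let $f$ be the recorded value and $G$ the answer. Then $\|G\|\le3Q$ and $F(\lambda)\le f+\alpha$. By convexity, $F(v)\ge f+G^T(v-\lambda)$ for all $v$. Applying (3) with $v=\lambda^*$ shows that some recorded value is at most $F(\lambda^*)+6Q\theta$. Strong convexity now gives

$$\tfrac\delta2\|\hat\lambda-\lambda^*\|^2\le F(\hat\lambda)-F(\lambda^*)\le6Q\theta+\alpha\le\tfrac\delta2r_0^2 .$$

**Phase 2.** The suboptimality of an oracle output from each start is nonnegative, and its average over the starts is at most $\alpha$. Therefore

$$V_{\lambda_t}(\xi')-V^\pi_{\lambda_t}(\xi')\le(3k+1)\alpha\le\delta r\quad\text{for every start }\xi'.\tag{7}$$

Taking $\xi'=\beta$ for the accepted policy gives

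$$\Phi(\lambda^*)\ge\Phi(\lambda_t)-\delta r+G_t^T(\lambda^*-\lambda_t).$$

Since $-\delta\lambda^*\in\partial\Phi(\lambda^*)$, we also have $\Phi(\lambda_t)\ge\Phi(\lambda^*)-\delta(r+r_0)$. Add the two inequalities and substitute $\lambda_t-\lambda^*=ru_t+(\hat\lambda-\lambda^*)$:

$$r\,G_t^Tu_t\ge-2\delta r-(\delta+2Q)r_0\ge-3\delta r.\qquad\square$$

*Proof of Lemma 4.4.* Let $R$ be as in (I1) and (I2). We use three terms.

- The table is *sound* if no listed state lies in $R$ and every listed pair is admissible. By (I1), a sound table has size at most $k$.
- An episode is *bad* if it enters $R$ or uses an inadmissible action.
- A policy is *regular* if its episode from $\beta$ is bad with probability at most $2\eta$.

We maintain the invariant that the table is sound and all stored components are regular. It holds initially.

**One minor cycle.** Assume the invariant, and let $\pi$ be the new oracle output. Let $\pi_i'$ be the policy that agrees with $\pi_i$ at listed states and with $\pi$ elsewhere. This is what $\pi_i$ becomes if $\pi$ is accepted.

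Values are $Q$-Lipschitz in $\lambda$, and $\|\lambda_t-\lambda^*\|\le2r$ by Lemma 4.3. By (7), the suboptimality of $\pi$ at $\lambda^*$ from each start is at most

$$\delta r+4Qr\le8Qr=\frac{\eta\nu}{2H}.$$

Let $X$ be the set of states at which $\pi$ is inadmissible. By (2), from each start, $\pi$ visits $X$ with probability at most $\eta/(2H)<1$. Every listed state is itself a start, so $\pi$ is admissible at all listed states.

Each of the policies $\pi,\pi_1',\dots,\pi_{t-1}'$ always follows $\pi$ or uses a listed pair. By Lemma A.1, it visits $X$ with probability at most $(1+H)\eta/(2H)\le\eta$. If it avoids $X$, all its actions are admissible, and (I2) bounds the probability of then entering $R$ by $\eta$. All these policies are therefore regular. Consequently, step 6 always preserves the invariant.

Step 5 leaves the components unchanged as functions on $\mathcal S$. It breaks soundness only if the new state $s$ lies in $R$ or one of $b(s)$, $\pi(s)$ is inadmissible. Here $s$ is the first state of a test episode at which $\pi_i$ and $\pi_i'$ differ.

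Couple that episode with an episode of $\pi_i'$, so that the two coincide until they reach this first disagreement. If soundness breaks, one of the two episodes is bad. This has conditional probability at most $4\eta$ per test episode. The invariant thus holds throughout, and the algorithm does not abort, except with probability at most $4\eta\cdot2T^2n=p/4$.

**Drift of the components.** Suppose an episode of $\pi_i$ meets a disagreement with $\pi_i'$ with probability greater than $\rho$. Then all $n$ fresh episodes miss such a disagreement with probability at most $e^{-n\rho}\le p/(8T^2)$. There are at most $2T^2$ tests. Except with probability $p/4$, every accepted replacement therefore has disagreement probability at most $\rho$.

By (1), each replacement then moves $c(\pi_i)$ by at most $2Q\rho$. The component starts with $c(\pi_i)=x_i$ and is replaced at most $T$ times. Its total drift is at most $2Q\rho T=\delta$. $\square$

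*Proof of Corollary 4.2.1.* A policy in the modified MDP acts as a randomized policy in the original one, so the bounds $H$ and $Q$ remain valid. The probability that some action is replaced during an episode is at most $\delta/(8Q)$. Coupling as in (1) shows that each policy's measurement changes by at most $\delta/4$. The enlarged target is therefore feasible.

In the modified MDP, every policy visits every reachable state with positive probability. By (2), a policy that is exactly optimal from $\beta$ has zero gap at all reachable states. It is then optimal from every start used by the algorithm, so it is a valid answer to $\mathtt{RL\_Oracle}(\lambda,\xi)$.

Returning to the original MDP and target adds at most $\delta/2$ to (6). Finally, $\frac12(5.5\delta)^2<\epsilon$. $\square$

*Proof of Corollary 4.2.2.* An episode of $b$ visits a listed state with probability at most $m\kappa$. By (1), $\|c(b)-c(\mu)\|\le2mQ\kappa$. $\square$

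## D Proof of Theorem 4.5

Keep $\delta,T,\rho,n,\eta,\zeta$ as before. Set

$$k=2m,\qquad J=2m+1,\qquad\Lambda=\frac{5|\mathcal A|^2C}{\zeta\eta},\qquad\nu=\frac p{5Q\Lambda^2},$$

and define $r,r_0,\theta,\alpha_0$ from these values as in Section 4.3. Note that $Q\Lambda\ge1$ and $\nu\le Q$.

Let $\ell$ be the least prime that is at least $\max\{|\mathcal S||\mathcal A|,\zeta/\nu\}$. Identify the state–action pairs with distinct elements of $\mathbb F_\ell$. For each layer, draw an independent uniformly random polynomial of degree less than $2J$. Let $g(z)$ be $\zeta/\ell$ times the value at $z$ of the polynomial of its layer, read in $\{0,\dots,\ell-1\}$.

The values of $g$ are uniform on a grid and $2J$-wise independent within a layer. The seed has the stated length. Condition (4) always holds because $\zeta H\le\delta/4$, so $\|\lambda^*\|\le1$. In view of Appendix C, it suffices to show that $g$ is $(2m,\nu,\eta)$-isolating except with probability $p/4$.

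**A fixed multiplier.** Fix $\lambda$ and an order on $\mathcal A$. Call $(s,a)$ *close* if some earlier action $a'$, its *witness*, satisfies $|q_\lambda(s,a)-q_\lambda(s,a')|\le2\nu$.

Any $J$ distinct pairs are all close with probability at most $(5|\mathcal A|\nu/\zeta)^J$. To see this, fix their witnesses, for which there are at most $|\mathcal A|^J$ choices. Reveal the layers from last to first. The difference $q_\lambda(s,a)-g(s,a)$ depends only on later layers. Within a layer, at most $2J$ values are involved, and we reveal them first, in increasing order of action. Each closeness condition then requires a fresh value to fall in a known interval of length $4\nu$. This has probability at most $4\nu/\zeta+1/\ell\le5\nu/\zeta$.

We now use the symmetric-polynomial argument of Schmidt et al. (1995). Give the pair $(s,a)$ weight $w(s)$. Let $Y$ be the sum, over ordered $J$-tuples of distinct close pairs, of the product of their weights. Then

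$$\mathbb EY\le(|\mathcal A|C)^J(5|\mathcal A|\nu/\zeta)^J=(\Lambda\nu\eta)^J.$$

Call $\lambda$ *crowded* if the close pairs other than the $2m$ heaviest have total weight greater than $\eta$. In that case, removing any $2m$ or fewer close pairs leaves weight greater than $\eta$. Choosing the entries of a tuple one at a time gives $Y>\eta^J$. By Markov's inequality, $\lambda$ is crowded with probability at most $(\Lambda\nu)^J$.

**All multipliers.** Take a $\nu/(2Q)$-net of the unit ball with at most $(5Q/\nu)^m$ points. The probability that some net point is crowded is at most

$$(5Q/\nu)^m(\Lambda\nu)^{2m+1}=p^m\Lambda\nu\le p/4.$$

Suppose no net point is crowded, and let $\lambda$ be the net point nearest to $\lambda^*$. Both $V_\lambda(s)$ and $q_\lambda(s,a)$ are $Q$-Lipschitz in $\lambda$. Every admissible action therefore has gap at most $2\nu$ at $\lambda$. It follows that each state $s$ has at least $|\mathcal A_\nu(s)|-1$ close pairs.

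Let $R$ consist of the states that have a close pair outside the $2m$ heaviest. Then (I1) holds with $k=2m$. Also $\sum_{s\in R}w(s)\le\eta$, which gives (I2).

Finally, $w(s)\le1$, and $w(s)$ is at most $|\mathcal A|^H$ times the probability that the uniformly random policy visits $s$. Hence $\sum_sw(s)\le\min\{|\mathcal S|,H|\mathcal A|^H\}$. $\square$

## E Proof of Theorem 4.6

In both examples, the initial state is uniform, the episode lasts one step, and $\Omega=\{\mathbf 1/(2m)\}$. Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$.

**(a)** Take $m$ states. State $i$ has two actions, with measurements $0$ and $e_i$. Choosing each with probability $1/2$ is feasible. If all components of a mixture agree at state $i$, then coordinate $i$ of its measurement is $0$ or $1/m$. The distance to the target is then at least $1/(2m)$.

**(b)** We copy the one-state example of the C2RL paper to $M$ states. At every state, action $a_0$ has measurement $0$ and action $a_i$ has measurement $e_i$, for $1\le i\le m$. Playing $a_0$ with probability $1/2$ and each other action with probability $1/(2m)$ is feasible.

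For every $\lambda$, some constant policy is optimal from all start distributions. Let the oracle return such a policy. Any $m$ outputs then omit some action $a_i$. A policy as in the statement plays this action with probability at most $1/(4m)$.

If $i\ge1$, coordinate $i$ misses the target by at least $1/(4m)$. If $i=0$, the coordinates sum to at least $3/4$ instead of $1/2$, so the distance is at least $1/(4\sqrt m)$. In both cases the error is at least $1/(32m^2)$. $\square$
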